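\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}

\title{\bf Sharp conditions for the oracle property\\ in a change-point model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a linear regression with $n$ observations, $p$ regressors (possibly $p\gg n$) and an unknown, possibly diverging, number of change-points. Every phase has at least $\Delta=n/N$ observations and at most $s$ nonzero coefficients. These have size at least $b$, and the jumps have norm at least $\kappa$. For sub-Gaussian errors of scale $\sigma$ and $N\to\infty$, an iterated adaptive LASSO followed by a trimmed refit has the oracle properties as soon as
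$\sqrt\Delta\,b\gtrsim\sigma(\sqrt{2\log Np}+\sqrt{2\log Ns})$ and $\Delta\kappa^2\gtrsim\sigma^2(\sqrt{s\log N}+\log N)$.
Both conditions are necessary up to constants. For nearly orthonormal designs the constant in the first one is $1$, exactly as with known change-points. The second one does not involve $p$. Trimming is essential: with one change-point, least squares on the estimated segments has the oracle property only above $\Delta\kappa^2\asymp\sigma^2s^{2/3}$, however the change-point is estimated, while the trimmed refit reaches $\sigma^2s^{1/2}$.
\end{abstract}

\section{Introduction}

In a multi-phase regression, the coefficients and the set of relevant regressors change at unknown times. We consider the a posteriori problem, where the whole sample is available. An estimator has the \emph{oracle properties} if it finds the relevant regressors of every phase and estimates their coefficients as well as least squares (LS) would with known change-points and known relevant regressors. This paper determines when that is possible.

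Without change-points, \citet{Zou} obtained the oracle properties by putting adaptive weights in the LASSO penalty of \citet{Tib}. \citet{Ciu14} carried this over to the change-point model. She showed that the change-point estimators have error $O_\PP(1)$, that the adaptive LASSO has the oracle properties on the estimated segments, and that the number $K$ of change-points can be estimated consistently (see \citealp{CN}, for a correction). In her theorems $p$, $K$ and the coefficients are fixed, and the minimal phase length $\Delta$ is at least $n^{3/4}$. A quantile version is given in \citet{Ciu16}. In high dimension, \citet[Theorems 4.5 and 4.6 of the arXiv version]{Lee} prove the oracle properties for a quantile regression with one threshold. With the notation of the abstract, they need $s^4\log s=o(n)$ and $b\gg\sqrt{\log(p\vee n)/n}+s\sqrt{(\log s)/n}$.

Most other work in high dimension concerns the change-points themselves. \citet{Rin}, \citet{CO} and \citet{Xu} require $\Delta\kappa^2$ to be at least of order $s\log(p\vee n)$. \citet{CKL} also give confidence intervals for the jumps; their sup-norm condition is again of this order for a jump spread evenly over $s$ uncorrelated regressors. For one change, \citet{CL25} identify the detection boundary, up to logarithms, as $\min(s,\sqrt p)$, and \citet{CL26} extend their methods to heavy tails. These detection results assume no lower bound $b$ on the nonzero coefficients.

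The oracle properties do require such a bound, and our starting point is that this changes the problem. We obtain three results.
\begin{itemize}
\item[(a)] Not knowing the change-points costs nothing for variable selection. The condition on $b$ is the one needed when they are known, including the constant if the design is nearly orthonormal.
\item[(b)] Under this unavoidable condition, the oracle properties hold when $\Delta\kappa^2\gtrsim\sigma^2(\sqrt{s\log N}+\log N)$, in place of $s\log(p\vee n)$. This order is optimal, even if $K$ is known. The supports may change arbitrarily from phase to phase.
\item[(c)] The usual route, as in \citet{BP} and \citet{Ciu14}, is to estimate the coefficients between consecutive estimated change-points. LS estimators of this form cannot reach the boundary in (b). Their exact threshold, for one change-point, has order $s^{2/3}$ and not $s^{1/2}$.
\end{itemize}
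Errors with only a finite variance are also covered. For fixed $p$ and fixed coefficients, the spacing $n^{3/4}$ is then relaxed to $\Delta/\sqrt n\to\infty$, and $K$ may diverge.

Several ingredients are borrowed. Iterating the LASSO with weights $0$ and $1$ is the multi-stage relaxation of \citet{Zha}. Without change-points, the threshold $\sqrt{2\log p}+\sqrt{2\log s}$ and the thresholding of debiased coefficients are found in \citet{But}, \citet{NT} and \citet{GZ}. The order $\sqrt{s\log N}+\log N$ is that of dense mean changes in dimension $s$ \citep{PCV}. Our test is an inner product of two independent estimators, as in \citet{KR} and \citet{CL26}. Our dating step is a sample-split form of the refinement in \citet{Xu}, and its rate has an analogue for mean changes in \citet{WS}. \citet{SS} discard observations near the estimated breaks in order to obtain consistency. To our knowledge, (a), (b) and (c) are new.

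Section 2 presents the model and the assumptions. Section 3 defines the estimator and gives its properties. Section 4 contains the lower bounds and result (c). All proofs are in the Appendix.

\section{Model}

Let $0=l_0<l_1<\dots<l_{K+1}=n$, with $K\ge0$, and
\[
Y_i=X_i'\phi_r+\eps_i,\qquad i\in I_r\equiv(l_{r-1},l_r],\quad r=1,\dots,K+1 .
\]
The regressors $X_i\in\R^p$ are deterministic, and intervals are intervals of integers in $(0,n]$. Let $n_r=|I_r|$, let $S_r$ be the support of $\phi_r$, and put $\delta_r=\phi_{r+1}-\phi_r$ and $\kappa_r=\|\delta_r\|$. Here $\|\cdot\|$ is the Euclidean norm, or the operator norm for a matrix.

For a set $I$ of observations, $G_I=\sum_{i\in I}X_iX_i'$, and $G_{I,T}$ is its submatrix indexed by $T\subset\{1,\dots,p\}$. We write $\tilde\phi(I,T)\in\R^p$ for the LS estimator computed from the observations $I$ and the regressors $T$, completed by zeros. The \emph{oracle estimator} is $\tilde\phi_r\equiv\tilde\phi(I_r,S_r)$.

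The first assumption describes the parameters. In it, $\Delta$ and $s\le p$ are positive integers.

\medskip\noindent\textbf{(H1)} For every $r$: $n_r\ge\Delta$, $|S_r|\le s$, $|\phi_{r,k}|\ge b$ for $k\in S_r$, and $\kappa_r\ge\kappa$.

\medskip\noindent
We denote by $\Theta(b,\kappa)$ the set of these parameters, $K$ being free, and put $N=n/\Delta$. Fix an integer $M\ge16$ and let $h=\lfloor\Delta/M^2\rfloor$. The design satisfies a restricted eigenvalue condition.

\medskip\noindent\textbf{(H2)} There are $\Lambda>1$ and an integer $1\le h_0\le h$ such that, for every interval $I$ with $|I|\ge h_0$ and every $u$ with $\|u\|_1^2\le4Ms\|u\|^2$,
\[
\Lambda^{-1}|I|\,\|u\|^2\le u'G_Iu\le\Lambda|I|\,\|u\|^2 .
\]
These inequalities cover all vectors with at most $4Ms$ nonzero entries, and they extend to disjoint unions of such intervals. Suppose for instance that the $X_i$ are i.i.d.\ sub-Gaussian, independent of the errors, and that the spectrum of $\E X_iX_i'$ lies in a compact subinterval of $(\Lambda^{-1},\Lambda)$. Then (H2) holds with probability tending to one for $h_0$ of order $s\log(2p)+\log n$, by the matrix deviation inequality of \citet{LMPV} and a union bound over intervals. For isotropic regressors, $\Lambda$ can thus be taken as close to $1$ as we wish.

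For the errors we consider two cases.

\medskip\noindent\textbf{(H3)} The $\eps_i$ are i.i.d., with a law not depending on $n$, mean $0$ and variance $\sigma_0^2\in(0,\sigma^2]$.

\noindent\textbf{(H3$'$)} In addition, $\E e^{z\eps_i}\le e^{z^2\sigma^2/2}$ for all $z\in\R$.

\medskip\noindent
To treat them together, put $\psi(x)=2\log(2x)$ under (H3$'$), and $\psi(x)=x$ if only (H3) is assumed.

The numbers $M$, $\Lambda$ and $\sigma$ are fixed. The design and all the parameters may depend on $n$. We write $c$ and $C$ for positive generic constants which do not depend on $n$.

\section{Adaptive LASSO}

\subsection{Notations}

Choose a level $\alpha\in(0,1)$ and put
\begin{gather*}
H=Mh,\qquad J=\lfloor n/H\rfloor\le2MN,\qquad m=(M-7)H,\qquad L=\psi(J/\alpha),\qquad\gamma=5\Lambda(\Lambda-1),\\
\lambda=\sigma\sqrt{\Lambda\psi(Jp/\alpha)/m},\qquad
\tau=\frac{2\Lambda\sigma^2}{h}\Big(\sqrt{(M+1)sL}+L\Big).
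\end{gather*}
On a set $I$ of observations, the \emph{iterated adaptive LASSO} starts from $F_0=\emptyset$ and computes
\begin{align*}
\phi^{(t)}&\in\argmin_\phi\Big\{\frac1{|I|}\sum_{i\in I}(Y_i-X_i'\phi)^2+4\lambda\sum_{k\notin F_t}|\phi_k|\Big\},\\
F_{t+1}&=\Big\{k:\ \Big|\phi_k^{(t)}+\frac1{|I|}\sum_{i\in I}X_{ik}(Y_i-X_i'\phi^{(t)})\Big|>(1+\gamma)\lambda\Big\}.
\end{align*}
With $t^*=\lfloor\log_4s\rfloor+1$, we set $\hat S(I)=F_{t^*}$ if $|F_{t^*}|\le s$, and $\hat S(I)=\emptyset$ otherwise.

The sample is cut into \emph{cells} $Q_j=((j-1)H,jH]$, $1\le j\le J$. The first $h$ observations of $Q_j$ form the \emph{test block} $B_j$. A \emph{window} is the union of the sets $Q_j\setminus B_j$ over $M-1$ consecutive indices $j$. The estimator is built in five stages.

\medskip\noindent\emph{1. Screening.} For $3\le j\le J-2$, let $T_j$ be the union of the sets $\hat S(W)$ over the windows $W$ that meet $Q_{j-1}\cup Q_{j+1}$. There are at most $M+1$ such windows, so $|T_j|\le(M+1)s$.

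\smallskip\noindent\emph{2. Counting.} Call $j$ \emph{marked} if
\[
U_j\equiv\big[\tilde\phi(B_{j+1},T_j)-\tilde\phi(B_{j-1},T_j)\big]'\big[\tilde\phi(B_{j+2},T_j)-\tilde\phi(B_{j-2},T_j)\big]>\tau .
\]
Let $\hat\jmath_1<\dots<\hat\jmath_{\hat K}$ be the marked indices whose four predecessors are not marked. Put $\hat\jmath_0=0$ and $\hat\jmath_{\hat K+1}=J+1$.

\smallskip\noindent\emph{3. Selection.} The $r$th \emph{core} is the union of the cells $Q_j$ with $\hat\jmath_{r-1}+4\le j\le\hat\jmath_r-2$. Let $\hat S_r$ be the set $\hat S(\cdot)$ computed on it.

\smallskip\noindent\emph{4. Dating.} Let $\phi_r^o$ and $\phi_r^e$ be the LS estimators with regressors $\hat S_r$ on the odd and on the even cells of the $r$th core. Put $\hat\delta_r=\phi^o_{r+1}-\phi^o_r$ and $\hat\mu_r=(\phi^e_r+\phi^e_{r+1})/2$. Given an integer mesh $\nu\le H$, let $\hat l_r$ minimize
\[
V_r(l)=\sum_{(\hat\jmath_r-2)H<i\le l}X_i'\hat\delta_r\,(Y_i-X_i'\hat\mu_r)
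\]
over the multiples $l$ of $\nu$ in $[(\hat\jmath_r-2)H,(\hat\jmath_r+3)H]$. Unless stated otherwise, $\nu=h_0$. Put $\hat l_0=0$ and $\hat l_{\hat K+1}=n$.

\smallskip\noindent\emph{5. Trimmed refit.} With $\omega=\lceil\Delta/\sqrt L+\sqrt{h_0\Delta}\,\rceil$, let
\[
\hat I_r=\big(\omega\lceil\hat l_{r-1}/\omega\rceil+\omega,\ \omega\lfloor\hat l_r/\omega\rfloor-\omega\big],\qquad\hat\phi_r=\tilde\phi(\hat I_r,\hat S_r).
\]

A quantity left undefined by these rules is given an arbitrary value. The procedure solves $O(N\log(2s))$ convex LASSO problems. The windows have length close to $\Delta$ when $M$ is large, which preserves the constant in the selection threshold. The test blocks are not used for screening, so each test is a problem of dimension $O(s)$, whatever was selected on windows that straddle a change-point.

Our condition on the signal is the following.

\medskip\noindent\textbf{(H4)} $\quad b\ge(1+2\gamma)\lambda+\sigma\sqrt{\Lambda\psi(Js/\alpha)/m}\quad$ and $\quad\kappa^2\ge6\tau$.

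\subsection{Choice of the change-point number and of the variables}

The first lemma collects standard deviation bounds.

\begin{lemma}\label{L1}
Assume (H3) or (H3$'$), and let $x\ge1$.

(i) For every vector $a$, $\PP[|a'\eps|>\sigma\|a\|\sqrt{\psi(x)}]\le1/x$.

(ii) Let $\eps^{(1)},\eps^{(2)}$ be disjoint subvectors of $\eps$ and let $A$ have rank at most $t$. Then
\[
\PP\big[|\eps^{(1)\prime}A\eps^{(2)}|>\sigma^2\|A\|(\sqrt{t\psi(x)}+\psi(x))\big]\le1/x .
\]

(iii) Under (H3$'$), if $\sigma^2\|A\|<1$, then $\E\exp(\eps^{(1)\prime}A\eps^{(2)})\le(1-\sigma^4\|A\|^2)^{-t/2}$.
\end{lemma}

The second lemma is deterministic. Its proof shows that each iteration divides the number of misclassified variables by four.

\begin{lemma}\label{L2}
Assume (H2). Let $I$ be a disjoint union of intervals of length at least $h_0$, and let $|S|\le s$. Put $\tilde\phi=\tilde\phi(I,S)$ and $g=|I|^{-1}\sum_{i\in I}X_i(Y_i-X_i'\tilde\phi)$. If $\|g\|_\infty\le\lambda$ and $|\tilde\phi_k|\ge(1+2\gamma)\lambda$ for all $k\in S$, then $\hat S(I)=S$.
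\end{lemma}

Together they give a finite-sample result, valid for all phases at once.

\begin{theorem}\label{T1}
Under (H1)--(H4), with probability at least $1-6\alpha$,
\[
\hat K=K,\qquad\hat S_r=S_r\ \text{ for all } r\le K+1,\qquad|\hat l_r-l_r|\le4\Delta/M\ \text{ for all } r\le K .
\]
\end{theorem}

\subsection{Asymptotic behavior}

In this subsection $n\to\infty$, $\alpha\to0$ and $h_0/\Delta\to0$. The statements hold along every sequence of parameters and of indices $r=r_n$, hence uniformly in both.

We begin with the change-points. Assumption (H2) allows the regressors to vanish on a short interval around $l_r$. To date a change to within less than $h_0$ observations, a local condition is therefore needed. It is used only in parts (ii) and (iii) of Theorem \ref{T2}.

\medskip\noindent\textbf{(H5)} Let $T=S_r\cup S_{r+1}$. Every interval $I\subset(l_r-\Delta,l_r+\Delta]$ satisfies $\|G_{I,T}\|\le C(|I|+\Delta/\log^2\Delta)$. If moreover $I=(l_r,l_r+d]$ or $I=(l_r-d,l_r]$, then $\tr G_{I,T}\le Csd$ and $\delta_r'G_I\delta_r\le Cd\kappa_r^2$, and $\delta_r'G_I\delta_r\ge cd\kappa_r^2$ when $d\ge C$.

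\begin{theorem}\label{T2}
Assume (H1)--(H4) and put $d_r=\sigma^2/\kappa_r^2+s\sigma^4/(\Delta\kappa_r^4)$.

(i) If $h_0\le\nu\le H$, then $\hat l_r-l_r=O_\PP(\nu+d_r)$.

(ii) If $\nu=1$ and (H5) holds, then $\hat l_r-l_r=O_\PP(1+d_r)$.

(iii) In case (ii), suppose that $\liminf\kappa_r>0$, that $X_{l_r+i}'\delta_r\to z_i\ne0$ for each $i\in\mathbb Z$, and that the errors have a continuous law. Then $\hat l_r-l_r$ converges in distribution to $\argmin_{d\in\mathbb Z}Z_d$, where $Z_0=0$,
\[
Z_d=\sum_{i=1}^d(z_i^2+2z_i\eps_i)\quad(d>0),\qquad Z_d=\sum_{i=d+1}^0(z_i^2-2z_i\eps_i)\quad(d<0),
\]
and $(\eps_i)_{i\in\mathbb Z}$ are independent copies of the error.
\end{theorem}

Under (H4) the rate in (i), with $\nu=h_0$, is $o(\omega)$, while $\omega=o(\Delta)$. So the trimmed segment is likely to lie inside the true one and to fill almost all of it. This leads to the main result.

\begin{theorem}[oracle properties]\label{T3}
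Assume (H1)--(H4), and let $v=v_n$ be any deterministic unit vector.

(i) $\PP[\hat K=K\text{ and }\hat S_r=S_r\text{ for all }r]\to1$.

(ii) $\sqrt{n_r}\,v'(\hat\phi_r-\tilde\phi_r)\to0$ in probability.

(iii) If $v$ is supported by $S_r$, then
\[
\frac{v'(\hat\phi_r-\phi_r)}{\sigma_0\,(v_{S_r}'G_{I_r,S_r}^{-1}v_{S_r})^{1/2}}\ \xrightarrow{\ \mathcal L\ }\ \mathcal N(0,1).
\]
\end{theorem}

For sub-Gaussian errors, (H4) takes a simple form. If $N\to\infty$ and $\alpha=1/\log N$, then $\psi(Jx/\alpha)\le(2+o(1))\log(Nx)$ uniformly in $x\ge1$. Since $h\sim\Delta/M^2$ and $m\sim(M-7)\Delta/M$, we obtain the following.

\begin{corollary}\label{C1}
Assume (H1), (H2), (H3$'$), $h_0=o(\Delta)$ and $N\to\infty$, and take $\alpha=1/\log N$. Fix $\Gamma>(1+2\gamma)\sqrt{\Lambda M/(M-7)}$. There is $C_0=C_0(M,\Lambda)$ such that the conclusions of Theorem \ref{T3} hold whenever
\begin{align}
\sqrt\Delta\,b&\ge\Gamma\sigma\big(\sqrt{2\log Np}+\sqrt{2\log Ns}\big),\label{cb}\\
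\Delta\kappa^2&\ge C_0\sigma^2\big(\sqrt{s\log N}+\log N\big).\label{ck}
\end{align}
The constant $\Gamma$ can be taken arbitrarily close to $1$ if $\Lambda$ is close to $1$ and $M$ is large.
\end{corollary}

If instead $N$ is bounded and $p\to\infty$, we let $\alpha\to0$ slowly. Then (\ref{cb}) is unchanged and (\ref{ck}) becomes $\Delta\kappa^2/(\sigma^2\sqrt s)\to\infty$.

\begin{remark}
Suppose, as in \citet{Ciu14}, that $p=s$, $b$ and $\kappa$ are fixed and that only (H3) holds. Then $\lambda^2$ and $\tau$ are $O(n/(\alpha\Delta^2))$. Hence (H4) holds for some $\alpha\to0$ as soon as $\Delta/\sqrt n\to\infty$. Theorems \ref{T1}--\ref{T3} then give consistency of $\hat K$, the rate $O_\PP(1)$, its limit law and the oracle properties, with no bound on $K$ and no compactness of the parameter set. Our design assumptions are not the same as hers: the Gram matrices need not converge, but they are controlled on intervals of length $o(\Delta)$.
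\end{remark}

\begin{remark}
The procedure uses the bounds $\Delta,s,\sigma,\Lambda,h_0$. It does not use $K$, $b$, $\kappa$ or $\sigma_0$. We do not study adaptation to these bounds, and we make no claim of optimality under (H3) alone.
\end{remark}

\section{Optimality}

In this section the errors are $\mathcal N(0,\sigma^2)$, and $\rho\equiv\Delta\kappa^2/\sigma^2$.

\subsection{Lower bounds}

Neither (\ref{cb}) nor (\ref{ck}) can be improved in order, and this is so for \emph{every} design satisfying (H2).

\begin{theorem}\label{T4}
Assume (H2), $s\ge2$ and $N\ge6$.

(i) Suppose that $s\le p/2$ and $\sqrt{2\log Np}+\sqrt{2\log Ns}-\Lambda^{3/2}\sqrt\Delta\,b/\sigma\to\infty$. Then, for any $\kappa$ and any estimators $\check S_r$, even ones that are given the change-points,
\[
\inf_{\Theta(b,\kappa)}\PP[\check S_r=S_r\text{ for all }r]\to0 .
\]

(ii) There is $c_0=c_0(\Lambda)>0$ with the following property. If $\rho\le c_0(\sqrt{s\log N}+\log N)$, then, for any $b$ and any estimators $\check K$ and $\check\phi_2$,
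\[
\sup_{\Theta(b,\kappa)}\PP[\check K\ne K]\ge\frac13,\qquad
\sup\PP\big[\sqrt{n_2}\,|\check\phi_{2,1}-\tilde\phi_{2,1}|>c_0\sigma\big]\ge\frac15 .
\]
The second supremum is over the parameters in $\Theta(b,\kappa)$ with $K=2$ and $S_1=S_2=S_3=\{1,\dots,s\}$.
\end{theorem}

As $\Lambda\downarrow1$, part (i) and Corollary \ref{C1} give the same constant. Part (ii) shows that below the order (\ref{ck}) the conclusion of Theorem \ref{T3}(ii) is out of reach, even when $K$ and the supports are known.

\subsection{Estimation without trimming}

Let $\Theta_1$ be the set of parameters in $\Theta(b,\kappa)$ with $K=1$ and $\kappa_1\le2\kappa$. To an estimator $\check l$ of the change-point we associate the LS estimators on the two estimated segments, computed with the true supports:
\[
\check\phi_1=\tilde\phi((0,\check l\,],S_1),\qquad\check\phi_2=\tilde\phi((\check l,n],S_2).
\]

\begin{theorem}\label{T5}
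Let $n=3\Delta\to\infty$. Assume (H2) with $\Lambda\le5/4$ and $h_0\le\Delta/s$, assume (H4) with $\alpha\to0$, and let $\rho\le s$.

(i) Suppose that $\rho/s^{2/3}\to\infty$, and take $\check l=\hat l_1$ with mesh $\nu=\lceil\Delta s/\rho^2\rceil$. Then $\sqrt\Delta\,v'(\check\phi_r-\tilde\phi_r)\to0$ in probability for $r=1,2$, along every sequence of parameters in $\Theta_1$ and of unit vectors $v$.

(ii) Suppose that $\rho/s^{2/3}\to0$. For every estimator $\check l$ there are parameters in $\Theta_1$ and indices $r=r_n\in\{1,2\}$ such that, with $v=\delta_1/\kappa_1$,
\[
\liminf_{n\to\infty}\PP\big[\sqrt\Delta\,|v'(\check\phi_r-\phi_r)|\ge c\,\sigma s\rho^{-3/2}\big]\ge\frac16,\qquad\text{where } s\rho^{-3/2}\to\infty .
\]
\end{theorem}

Here the condition on $\kappa$ in (H4) only asks that $\rho/\sqrt s\to\infty$. In the whole range $s^{1/2}\ll\rho\ll s^{2/3}$, the trimmed estimator therefore has the oracle properties, whereas no untrimmed LS estimator is even $\sqrt n$-consistent in every direction. The reason is that about $\Delta s/\rho^2$ observations are unavoidably assigned to the wrong phase, and they all bias the fit in the direction of the jump.

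\section{Appendix}

\subsection{Proofs of Lemmas}

\begin{proof}[\bf Proof of Lemma \ref{L1}]
Under (H3), (i) and (ii) follow from Chebyshev's inequality, since $\E(\eps^{(1)\prime}A\eps^{(2)})^2\le\sigma^4t\|A\|^2$. Under (H3$'$), (i) is Chernoff's bound. For (iii), let $\zeta$ be an independent standard Gaussian vector. Then
\[
\E e^{\eps^{(1)\prime}A\eps^{(2)}}\le\E e^{\sigma^2\|A\eps^{(2)}\|^2/2}=\E e^{\sigma\zeta'A\eps^{(2)}}\le\E e^{\sigma^4\|A'\zeta\|^2/2}\le(1-\sigma^4\|A\|^2)^{-t/2}.
\]
Thus $\xi=\eps^{(1)\prime}A\eps^{(2)}/(\sigma^2\|A\|)$ satisfies $\log\E e^{\pm z\xi}\le tz^2/(2(1-z))$ for $0<z<1$. This implies $\PP[|\xi|>\sqrt{2ty}+y]\le2e^{-y}$ for all $y>0$ \citep[Section 2.4]{BLM}. Taking $y=\log(2x)$ gives (ii).
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{L2}]
Let $F=F_t$ and suppose that $d\equiv|F\triangle S|\le s$, which is true for $t=0$. We show that $|F_{t+1}\triangle S|\le d/4$. The lemma follows, because $s4^{-t^*}<1$.

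Put $u=\phi^{(t)}-\tilde\phi$ and $\bar G=G_I/|I|$. The Karush--Kuhn--Tucker conditions read $g-\bar Gu=2\lambda z$, where $z_k=0$ for $k\in F$, while $|z_k|\le1$ and $z_k\phi^{(t)}_k=|\phi_k^{(t)}|$ for $k\notin F$. We multiply by $u$. Since $g$ vanishes on $S$ and $u_k=\phi^{(t)}_k$ outside $S$,
\[
u'\bar Gu+\lambda\|u_{(S\cup F)^c}\|_1\le\lambda\|u_{F\setminus S}\|_1+2\lambda\|u_{S\setminus F}\|_1\le2\lambda\sqrt d\,\|u\| .
\]
As $|S\cup F|\le2s$, this gives $\|u\|_1\le(2+\sqrt2)\sqrt s\|u\|$. So (H2) applies to $u$, and $\|u\|\le2\Lambda\lambda\sqrt d$.

Let $A=\Id-\bar G$, and let $v$ be a unit vector with at most $s$ nonzero entries. If $u\ne0$, the vectors $w_\pm=u/\|u\|\pm v/2$ satisfy $\|w_\pm\|_1\le4\sqrt s\le8\sqrt s\|w_\pm\|$. Since $4M\ge64$, (H2) gives $|w_\pm'Aw_\pm|\le(\Lambda-1)\|w_\pm\|^2$. Hence
\begin{equation}\label{pol}
|v'Au|=\tfrac12\|u\|\,|w_+'Aw_+-w_-'Aw_-|\le\tfrac54(\Lambda-1)\|u\|\le\tfrac12\gamma\lambda\sqrt d .
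\end{equation}
The last bound is trivial if $u=0$.

The vector thresholded to obtain $F_{t+1}$ is $\tilde\phi+g+Au$. The entries of $\tilde\phi+g$ have absolute value at most $\lambda$ outside $S$ and at least $(1+2\gamma)\lambda$ on $S$. So $|(Au)_k|\ge\gamma\lambda$ for each $k\in F_{t+1}\triangle S$. By (\ref{pol}), any subset of $F_{t+1}\triangle S$ with $q\le s$ elements satisfies $\gamma\lambda\sqrt q\le\gamma\lambda\sqrt d/2$, that is, $q\le d/4$. This excludes $q=s$, and so $|F_{t+1}\triangle S|\le d/4$.
\end{proof}

We shall also need the effect on the oracle estimator of moving the ends of a segment.

\begin{lemma}\label{L3}
Assume (H1)--(H3). Let $D$ be an integer with $h_0\le D\le\Delta/4$, and let $I$ be a deterministic interval whose ends are within $D$ of those of $I_r$. Then, for every unit vector $v$,
\[
\E\big[v'(\tilde\phi(I,S_r)-\tilde\phi_r)\big]^2\le Cn_r^{-2}\big(\sigma^2D+D^2\max_q\kappa_q^2\big).
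\]
If $I\subset I_r$, the second term can be omitted.
\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{L3}]
In this proof, $G_A$ stands for $G_{A,S_r}$. The centred part of $\tilde\phi(A,S_r)$ is $\xi(A)=G_A^{-1}\sum_{i\in A}X_{i,S_r}\eps_i$. For $A\subset B$,
\begin{equation}\label{cov}
\E\,\xi(A)\xi(B)'=\sigma_0^2G_B^{-1}.
\end{equation}
So $\xi(A)-\xi(B)$ has covariance $\sigma_0^2(G_A^{-1}-G_B^{-1})=\sigma_0^2G_A^{-1}G_{B\setminus A}G_B^{-1}$. Take $A=I\cap I_r$, and $B=I$ or $B=I_r$. Then $|A|\ge n_r/2$, and $B\setminus A$ is covered by two intervals of length $D$. By (H2), the covariance has norm at most $8\Lambda^3\sigma^2D/n_r^2$. This gives the first term.

The bias of $\tilde\phi(I,S_r)$ is $G_I^{-1}\sum_{i\in I\setminus I_r}X_{i,S_r}X_i'(\phi_{r\pm1}-\phi_r)$, the sign depending on the side of $I_r$ on which $i$ lies. By (H2) applied to $S_r\cup S_{r\pm1}$, its norm is at most $(2\Lambda/n_r)\,2\Lambda D\max_q\kappa_q$. It is zero if $I\subset I_r$.
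\end{proof}

\subsection{Proofs of theorems}

\begin{proof}[\bf Proof of Theorem \ref{T1}]
Put $j_r=\lceil l_r/H\rceil$ for $0\le r\le K$, and $j_{K+1}=J+1$. Since $n_r\ge MH$, we have $j_r-j_{r-1}\ge M$. The cells $Q_j$ with $j_{r-1}<j<j_r$ lie in $I_r$, and we call them \emph{pure}. A window is pure if it is built on pure cells. Every pure cell meets a pure window of its own phase. A \emph{possible core} of phase $r$ is the union of the cells with $j_{r-1}+a\le j\le j_r-a'$, where $a,a'\in\{2,3,4\}$.

\emph{Step 1: selection inside a phase.} There are at most $J$ pure windows and at most $9(K+1)\le J$ possible cores. Each has at least $m$ observations. Let $I$ be one of them, contained in $I_r$, and define $\tilde\phi$ and $g$ as in Lemma \ref{L2} with $S=S_r$. The residual vector is an orthogonal projection of $(\eps_i)_{i\in I}$. So, by (H2), each $g_k$ is of the form $a'\eps$ with $\|a\|^2\le\Lambda/m$. The same holds for $\tilde\phi_k-\phi_{r,k}$, $k\in S_r$. By Lemma \ref{L1}(i), with probability at least $1-4\alpha$ we have, for all these sets $I$,
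\[
\|g\|_\infty\le\lambda,\qquad\|\tilde\phi-\phi_r\|_\infty\le\sigma\sqrt{\Lambda\psi(Js/\alpha)/m}.
\]
Then (H4) and Lemma \ref{L2} give $\hat S(I)=S_r$.

\emph{Step 2: the tests.} We condition on the errors outside the test blocks. This fixes all the sets $\hat S(W)$ and $T_j$, and leaves the law of the other errors unchanged. Suppose that the selection is correct on all pure windows. Consider an index $j\in[3,J-2]$ of one of two kinds:
\begin{itemize}
\item $|j-j_r|\ge3$ for all $1\le r\le K$, in which case we put $\delta=0$;
\item $j=j_r$ for some $1\le r\le K$, in which case we put $\delta=\delta_r$.
\end{itemize}
In both cases $Q_{j-2},Q_{j-1}$ are pure cells of one phase, so are $Q_{j+1},Q_{j+2}$, and $T_j$ contains the corresponding supports. Therefore
\[
U_j=\|\delta\|^2+\delta'(A_1\eps^{(1)}+A_2\eps^{(2)})+\eps^{(1)\prime}A_1'A_2\eps^{(2)} .
\]
Here $\eps^{(q)}$ collects the errors on $B_{j-q}\cup B_{j+q}$, and $A_q$ has rank at most $(M+1)s$. By (H2), $\|A_q\|^2=\|G_{B_{j-q},T_j}^{-1}+G_{B_{j+q},T_j}^{-1}\|\le2\Lambda/h$. We apply Lemma \ref{L1} with $x=J/\alpha$. With conditional probability at least $1-2\alpha$, for all these $j$,
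\[
\big|U_j-\|\delta\|^2\big|\le\|\delta\|\sqrt{2\tau}+\tau .
\]
So no index of the first kind is marked. For the second kind $\|\delta\|^2\ge6\tau$, whence $U_j\ge(5-\sqrt{12})\tau>\tau$.

\emph{Step 3: conclusion.} With probability at least $1-6\alpha$, the indices $j_1,\dots,j_K$ are marked and every marked index is within $2$ of one of them. Since $j_r-j_{r-1}\ge16$, we get $\hat K=K$ and
\begin{equation}\label{jr}
\hat\jmath_r\in\{j_r-2,j_r-1,j_r\}\qquad\text{for all } r .
\end{equation}
Each core is then a possible core, and $\hat S_r=S_r$ by Step 1. Finally, by (\ref{jr}), $l_r$ lies in the search interval of stage 4, at a distance between $H$ and $4H$ from each end. Thus $|\hat l_r-l_r|\le4H\le4\Delta/M$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T2}]
On the event of the previous proof, the supports are correct and $(\hat\jmath_{r-1},\hat\jmath_r,\hat\jmath_{r+1})$ takes one of at most $27$ values. For (i) and (ii) it is thus enough to study the estimator computed with the true supports and one fixed value of this triple.

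Write $\delta=\delta_r$, $\hat\delta=\hat\delta_r=\delta+e$ and $\hat\mu_r=(\phi_r+\phi_{r+1})/2+f$. The vectors $e$, $f$ and the errors in the search interval come from disjoint cells, so they are independent. Moreover $e$ and $f$ are centred, supported by $T=S_r\cup S_{r+1}$, and their covariance matrices have norm at most $C\sigma^2/\Delta$.

Let $l^+$ be the first multiple of $\nu$ with $l^+\ge l_r$. For $I=(l^+,l^++d]$ in the search interval,
\begin{equation}\label{dec}
V_r(l^++d)-V_r(l^+)=\tfrac12\delta'G_I\delta+R_1(I)+R_2(I),
\end{equation}
where $R_1(I)=\frac12e'G_I\delta-\hat\delta'G_If$ and $R_2(I)=\sum_{i\in I}X_i'\hat\delta\,\eps_i$. From now on we only consider subintervals of the search interval whose ends are multiples of $\nu$. They satisfy the inequalities of (H5), with $l^+$ in place of $l_r$. In case (i) this follows from (H2), and in case (ii) it is assumed.

The function $w(I)=\sigma^2\E\,\hat\delta'G_I\hat\delta$ is additive in $I$, is at least $\sigma^2\delta'G_I\delta$, and satisfies
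\[
w((l^+,l^++d])\le C\sigma^2d\,(\kappa_r^2+s\sigma^2/\Delta)=Cd\,\kappa_r^4d_r .
\]
Let $D$ be a power of $2$ times $\nu$. By Doob's inequality, applied conditionally on $\hat\delta$,
\[
\E\max_{d\le D}R_2((l^+,l^++d])^2\le CD\kappa_r^4d_r .
\]
For $R_1$, the inequality $\|G_{I,T}u\|^2\le\|G_{I,T}\|\,u'G_{I,T}u$ and independence give
\[
\E R_1(I)^2\le C\Delta^{-1}\|G_{I,T}\|\,w(I)\le C\big(|I|/\Delta+1/\log^2\Delta\big)w(I).
\]
Each $(l^+,l^++d]$ is a disjoint union of intervals of the form $(l^++k2^q\nu,\,l^++(k+1)2^q\nu]$, with at most one for each $q$, and $R_1$ is additive. At each level $q$ we bound the maximum of the squares by their sum. Minkowski's inequality then yields
\[
\Big(\E\max_{d\le D}R_1((l^+,l^++d])^2\Big)^{1/2}\le C(D\kappa_r^4d_r)^{1/2}\sum_{q\ge0:\,2^q\nu\le\Delta}\Big(\frac{2^q\nu}\Delta+\frac1{\log^2\Delta}\Big)^{1/2}\le C(D\kappa_r^4d_r)^{1/2}.
\]

Suppose that $\hat l_r=l^++d$ with $D/2<d\le D$ and $d\ge C$. Then (\ref{dec}) is nonpositive, so $|R_1|+|R_2|\ge cD\kappa_r^2$. By Chebyshev's inequality this has probability at most $Cd_r/D$. Summing over $D$ gives $\PP[\hat l_r-l^+>x(\nu+d_r)]\le C/x$ for large $x$. To the left of $l_r$ we start from the last multiple of $\nu$ not exceeding $l_r$. The decomposition (\ref{dec}) holds again, with the signs of $f$ and of the $\eps_i$ reversed, and the same bound follows. This proves (i) and (ii).

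For (iii), note that (H2) forces $s\le h_0=o(\Delta)$. Hence $d_r=O(1)$ and $\hat l_r-l_r=O_\PP(1)$. For fixed $i$, the trace bound in (H5) shows that $X_{l_r+i}'e$ and $X_{l_r+i}'f$ have variance $O(s/\Delta)\to0$. So, for fixed $d$ and each of the $27$ triples,
\[
2\big(V_r(l_r+d)-V_r(l_r)\big)=Z_d+o_\PP(1),
\]
where $Z_d$ is built from the errors $\eps_{l_r+i}$. The point $l_r+d$ belongs to the search interval for large $n$, because $H\to\infty$. By (H5), the sum of the $z_i^2$ in $Z_d$ tends to infinity with $|d|$, so $Z_d\to\infty$ almost surely by the strong law for martingales. The minimizer of $Z$ is unique, since $Z_d-Z_{d'}$ has a continuous law for $d\ne d'$. Thus, for each fixed $x$, the minimizers over $|d|\le x$ of $V_r(l_r+d)$ and of $Z_d$ coincide with probability tending to one. Letting $x\to\infty$ and using tightness gives (iii).
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T3}]
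Claim (i) follows from Theorem \ref{T1}.

(ii) By (H4), $\Delta\kappa^2\ge12\sigma^2(\sqrt{sL}+L)$, so that $d_q\le\Delta/L$ for every $q$. Since $L\to\infty$ and $h_0=o(\Delta)$, we have $h_0+d_q=o(\omega)$ and $\omega=o(\Delta)$. By Theorem \ref{T2}(i), with probability tending to one, $|\hat l_{r-1}-l_{r-1}|\le\omega$ and $|\hat l_r-l_r|\le\omega$. In that case $\hat I_r\subset I_r$, and the ends of $\hat I_r$ are multiples of $\omega$ within $3\omega$ of those of $I_r$. At most $16$ deterministic intervals $I$ have these properties. For each of them, Lemma \ref{L3} gives
\[
n_r\,\E[v'(\tilde\phi(I,S_r)-\tilde\phi_r)]^2\le C\sigma^2\omega/\Delta\to0 .
\]
Together with (i), this proves (ii).

(iii) Write $G=G_{I_r,S_r}$ and identify $v$ with $v_{S_r}$. We have $v'(\tilde\phi_r-\phi_r)=\sum_{i\in I_r}a_i\eps_i$, where $a_i=X_{i,S_r}'G^{-1}v$ and $\sum a_i^2=v'G^{-1}v\ge1/(\Lambda n_r)$. By (H2) on an interval of length $h_0$ containing $i$,
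\[
a_i^2\le\Lambda h_0\|G^{-1}v\|^2\le\Lambda^2(h_0/n_r)\,v'G^{-1}v .
\]
So $\max a_i^2/\sum a_i^2\to0$. As the errors are i.i.d.\ with a fixed law, Lindeberg's condition holds. Hence (iii) is true for $\tilde\phi_r$, and by (ii) for $\hat\phi_r$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T4}]
Let $N'=\lfloor N\rfloor-2$, so that $N'\ge\max(4,N/2)$. Let $\Pi_j=(j\Delta,(j+1)\Delta]$ for $1\le j\le N'$.

(i) Take the change-points $\Delta,2\Delta,\dots,(N'+1)\Delta$. Let the first coefficient alternate between $b+\kappa$ and $-(b+\kappa)$, so that all jumps exceed $\kappa$. Draw a set $\mathcal A\subset\{1,\dots,N'\}\times\{2,\dots,p\}$ uniformly among those with $\lfloor N'(s-1)/2\rfloor$ elements and at most $s-1$ elements in each row $j$. For $(j,k)\in\mathcal A$, the $k$th coefficient on $\Pi_j$ is $b$. All other coefficients are zero. This parameter is in $\Theta(b,\kappa)$. The prior being uniform, the Bayes rule for recovering $\mathcal A$ maximizes the likelihood. It is therefore enough to show that, with probability tending to one, the true $\mathcal A$ is not a maximizer.

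Fix $\mathcal A$, and let $\mathcal B$ be the set of pairs outside $\mathcal A$ that lie in rows with fewer than $s-1$ elements of $\mathcal A$. At least $N'/2$ rows are of this kind. Thus $|\mathcal B|\ge Np/8$, and also $|\mathcal A|\ge Ns/16$. For $a=(j,k)$, put $\xi_a=(\sigma\sqrt\Delta)^{-1}\sum_{i\in\Pi_j}X_{ik}\eps_i$. By (H2), these centred Gaussian variables satisfy
\[
\E\xi_a^2\le\Lambda,\qquad2/\Lambda\le\E(\xi_a-\xi_{a'})^2\le2\Lambda\quad(a\ne a').
\]
By the Sudakov--Fernique inequality, the expected maximum of $q$ of them is at least that of $q$ independent $\mathcal N(0,1/\Lambda)$ variables, hence at least $\Lambda^{-1/2}(\sqrt{2\log q}-C)$. By the Gaussian Poincar\'e inequality, the variance of the maximum is at most $\Lambda$. Consequently, uniformly in $\mathcal A$,
\[
\max_{\mathcal B}\xi_{a'}-\min_{\mathcal A}\xi_a\ge\Lambda^{-1/2}\big(\sqrt{2\log Np}+\sqrt{2\log Ns}\big)-O_\PP(1).
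\]
With probability tending to one this exceeds $\Lambda\beta$, where $\beta=\sqrt\Delta\,b/\sigma$. Now replacing $a\in\mathcal A$ by $a'\in\mathcal B$ gives another set in the support of the prior, and changes the log-likelihood by at least $\beta(\xi_{a'}-\xi_a)-\Lambda\beta^2$. This is positive for the extreme pair, which proves (i).

(ii) Let $S=\{1,\dots,s\}$, and let $\phi^\circ$ equal $b+\kappa$ on $S$ and $0$ elsewhere. Under $P_0$ the coefficient vector is $\phi^\circ$ throughout. Under $P_j$ it is $\phi^\circ+\delta$ on $\Pi_j$ and $\phi^\circ$ elsewhere. Here $\delta$ has independent symmetric entries $\pm\kappa/\sqrt{s-1}$ in positions $2,\dots,s$ and is zero in the others, and $P_j$ denotes the mixture over $\delta$. All these parameters are in $\Theta(b,\kappa)$.

Let $\mathcal L_j=dP_j/dP_0$, and let $\bar\delta$ be an independent copy of $\delta$. Then
\[
\E_0\mathcal L_j^2=\E\exp(\delta'G_{\Pi_j}\bar\delta/\sigma^2)\le e^{\Lambda\rho}.
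\]
Put $z=\Lambda\rho/(s-1)$. If $z\le1/2$, Lemma \ref{L1}(iii) applied to the random signs gives $\log\E_0\mathcal L_j^2\le(s-1)z^2$. If $z>1/2$, then $\Lambda\rho\le2(s-1)z^2$. So, for $c_0$ small enough,
\begin{equation}\label{chi}
\log\E_0\mathcal L_j^2\le\min(\Lambda\rho,\,4\Lambda^2\rho^2/s)\le\tfrac1{10}\log N' .
\end{equation}
The $\mathcal L_j$ are independent under $P_0$. The $\chi^2$ divergence of $N'^{-1}\sum_jP_j$ from $P_0$ is thus at most $N'^{-9/10}$, and their total variation distance is less than $1/3$. Since $K=2$ under the first and $K=0$ under the second, the bound for $\check K$ follows.

For the second bound, draw $j^*$ uniformly from $\{1,\dots,N'\}$ and the data from $P_{j^*}$. The posterior law of $j^*$ is $\pi_j=\mathcal L_j/\sum_i\mathcal L_i$. By (\ref{chi}) and Jensen's inequality, the Kullback divergence of $P_j$ from $P_0$ is at most $\frac1{10}\log N'$. A draw from the posterior equals $j^*$ with probability $\E\sum_j\pi_j^2$, so Fano's inequality gives
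\[
\E\sum_j\pi_j^2\le\frac{\frac1{10}\log N'+\log2}{\log N'}\le\frac35 .
\]
Let $\zeta_j=\sqrt\Delta\,(\tilde\phi(\Pi_j,S)_1-\phi^\circ_1)/\sigma$. Since the first entry of $\delta$ is zero, $\zeta_j$ is the first entry of $\sqrt\Delta\,\sigma^{-1}G_{\Pi_j,S}^{-1}\sum_{i\in\Pi_j}X_{i,S}\eps_i$. The $\zeta_j$ are independent centred Gaussian variables, with variance at least $1/\Lambda$. They are uncorrelated with, hence independent of, the sums $\sum_{i\in\Pi_j}X_{ik}\eps_i$ for $j\le N'$ and $2\le k\le s$. The vector $\pi$ is a function of these sums and of $(j^*,\delta)$, so it is independent of $(\zeta_j)$. For any statistic $t$, the Cauchy--Schwarz inequality now gives
\begin{align*}
\PP[|t-\zeta_{j^*}|\le c_0]^2&=\Big(\E\sum_j\pi_j\mathbf 1_{|t-\zeta_j|\le c_0}\Big)^2\\
&\le\E\sum_{j,j'}\pi_j\pi_{j'}\mathbf 1_{|\zeta_j-\zeta_{j'}|\le2c_0}\le\frac35+2c_0\sqrt\Lambda\le\frac{16}{25}
\end{align*}
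for $c_0$ small. We take $t=\sqrt\Delta(\check\phi_{2,1}-\phi_1^\circ)/\sigma$. As $I_2=\Pi_{j^*}$, the claim follows.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T5}]
Assumption (H4) with $\alpha\to0$ implies $\rho/\sqrt s\to\infty$. Since $\rho\le s$, we get $s\to\infty$ and $h_0=o(\Delta)$.

(i) We have $h_0\le\nu\le2\Delta s/\rho^2=o(\Delta)$ and $d_1\le\Delta/\rho+\Delta s/\rho^2\le2\nu$. By Theorem \ref{T2}(i), $\hat l_1-l_1=O_\PP(\nu)$. Fix an integer $x\ge1$. At most $2x+1$ multiples of $\nu$ lie within $x\nu$ of $l_1$. If $\check l$ is replaced by any one of them, Lemma \ref{L3} gives
\[
\Delta\,\E[v'(\check\phi_r-\tilde\phi_r)]^2\le Cx^2\sigma^2\Big(\frac\nu\Delta+\frac{\nu^2\rho}{\Delta^2}\Big)\le Cx^2\sigma^2\Big(\frac s{\rho^2}+\frac{s^2}{\rho^3}\Big)\to0 .
\]
We take a union bound over these values and then let $x\to\infty$.

(ii) \emph{Step 1: the change-point cannot be dated accurately.} Let $d=\lfloor c_1\Delta s/\rho^2\rfloor$, with $c_1>0$ to be chosen. Then $d/h_0\to\infty$ and $d=o(\Delta)$. Let $\phi_1$ equal $b+2\kappa$ on $S=\{1,\dots,s\}$ and $0$ elsewhere. Let $\phi_2=\phi_1+\delta$, where $\delta$ is supported by $S$ and has i.i.d.\ $\mathcal N(0,2\kappa^2/s)$ entries there. Let the change-point be $l\in\{\Delta,\Delta+2d\}$. With probability tending to one, $\kappa\le\|\delta\|\le2\kappa$, and then the parameter is in $\Theta_1$.

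Let $\XX_l$ be the $n\times s$ matrix with rows $X_{i,S}'\mathbf 1_{i>l}$. After averaging over $\delta$, the vector $(Y_i-X_i'\phi_1)_{i\le n}$ is centred Gaussian with covariance $\Sigma_l=\sigma^2\Id+(2\kappa^2/s)\XX_l\XX_l'$. With $E=\XX_\Delta-\XX_{\Delta+2d}$,
\[
A\equiv\Sigma_\Delta-\Sigma_{\Delta+2d}=(2\kappa^2/s)\,(E\XX_\Delta'+\XX_{\Delta+2d}E').
\]
By (H2), $\|\XX_l\|^2\le3\Lambda\Delta$, and the Frobenius norm of $E$ satisfies $\|E\|_F^2\le2\Lambda sd$. The sum of the two Kullback divergences between these Gaussian laws is therefore
\[
\tfrac12\tr\big(A\Sigma_\Delta^{-1}A\Sigma_{\Delta+2d}^{-1}\big)\le\frac{\|A\|_F^2}{2\sigma^4}\le C\frac{\rho^2d}{s\Delta}\le Cc_1 .
\]
By Pinsker's inequality, their total variation distance is at most $1/5$ if $c_1$ is small. The events $|\check l-\Delta|<d$ and $|\check l-\Delta-2d|<d$ are disjoint. So, for one of the two values of $l$, the event $|\check l-l|\ge d$ has average probability at least $2/5$. For large $n$ there is then a fixed $\delta$ with $\kappa\le\|\delta\|\le2\kappa$ for which this probability is at least $1/3$. For this parameter, one of the events $\check l\ge l+d$ and $\check l\le l-d$ has probability at least $1/6$.

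\emph{Step 2: the resulting bias.} Suppose that it is the first event. With $v=\delta/\|\delta\|$, and all vectors and matrices restricted to $S$, we have for $t\ge l$
\[
v'\big(\tilde\phi((0,t],S)-\phi_1\big)=\|\delta\|\,v'G_{(0,t]}^{-1}G_{(l,t]}v+\xi_t,\qquad\xi_t=v'G_{(0,t]}^{-1}\sum_{i\le t}X_i\eps_i .
\]
Let $t\ge l+d$. Since $\Lambda\le5/4$, the matrices $tG_{(0,t]}^{-1}$ and $G_{(l,t]}/(t-l)$ are within $1/4$ of the identity in operator norm. Their product is within $9/16$ of it. The first term is thus at least
\[
\frac7{16}\,\kappa\,\frac{t-l}t\ge\frac{\kappa d}{7\Delta}\ge\frac{c_1}{14}\,\frac{\sigma s\rho^{-3/2}}{\sqrt\Delta}.
\]
By (\ref{cov}), $\E\xi_t\xi_{t'}=\E\xi_{t'}^2$ for $t\le t'$. The Gaussian sequence $\xi_n,\xi_{n-1},\dots,\xi_l$ therefore has independent increments. Doob's inequality gives $\E\max_{t\ge l}\xi_t^2\le4\E\xi_l^2\le4\Lambda\sigma^2/\Delta$. As $s\rho^{-3/2}\to\infty$, the term $\xi_t$ is negligible uniformly in $t$, and (ii) holds with $r=1$.

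If it is the second event, we use the intervals $(t,n]$ with $t\le l-d$. The bias of $v'\tilde\phi((t,n],S)$ as an estimator of $v'\phi_2$ is $-\|\delta\|\,v'G_{(t,n]}^{-1}G_{(t,l]}v$. Since $n-l\ge\Delta$, the same bounds apply, and (ii) holds with $r=2$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Bai and Perron(1998)]{BP} Bai, J. and Perron, P. (1998). Estimating and testing linear models with multiple structural changes. \emph{Econometrica}, 66, 47--78.

\bibitem[Boucheron et al.(2013)]{BLM} Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.

\bibitem[Butucea et al.(2018)]{But} Butucea, C., Ndaoud, M., Stepanova, N. A. and Tsybakov, A. B. (2018). Variable selection with Hamming loss. \emph{The Annals of Statistics}, 46, 1837--1875.

\bibitem[Chen and Nkurunziza(2014)]{CN} Chen, F. and Nkurunziza, S. (2014). A short note on model selection by LASSO methods in a change-point model. arXiv:1403.1830.

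\bibitem[Cho et al.(2025)]{CKL} Cho, H., Kley, T. and Li, H. (2025). Detection and inference of changes in high-dimensional linear regression with non-sparse structures. arXiv:2402.06915.

\bibitem[Cho and Li(2025)]{CL25} Cho, H. and Li, H. (2025). Covariance scanning for adaptively optimal change point detection in high-dimensional linear models. arXiv:2507.02552.

\bibitem[Cho and Li(2026)]{CL26} Cho, H. and Li, H. (2026). Tail-robust change point detection and estimation in high-dimensional regression. arXiv:2612.22385.

\bibitem[Cho and Owens(2024)]{CO} Cho, H. and Owens, D. (2024). High-dimensional data segmentation in regression settings permitting temporal dependence and non-Gaussianity. arXiv:2209.08892.

\bibitem[Ciuperca(2014)]{Ciu14} Ciuperca, G. (2014). Model selection by LASSO methods in a change-point model. \emph{Statistical Papers}, 55, 349--374 (preprint of July 2011).

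\bibitem[Ciuperca(2016)]{Ciu16} Ciuperca, G. (2016). Adaptive LASSO model selection in a multiphase quantile regression. \emph{Statistics}, 50. arXiv:1309.1262.

\bibitem[Gao and Zhang(2022)]{GZ} Gao, C. and Zhang, A. Y. (2022). Iterative algorithm for discrete structure recovery. \emph{The Annals of Statistics}, 50. arXiv:1911.01018.

\bibitem[Kim and Ramdas(2024)]{KR} Kim, I. and Ramdas, A. (2024). Dimension-agnostic inference using cross U-statistics. \emph{Bernoulli}, 30, 683--711.

\bibitem[Lee et al.(2018)]{Lee} Lee, S., Liao, Y., Seo, M. H. and Shin, Y. (2018). Oracle estimation of a change point in high-dimensional quantile regression. \emph{Journal of the American Statistical Association}, 113. arXiv:1603.00235.

\bibitem[Liaw et al.(2017)]{LMPV} Liaw, C., Mehrabian, A., Plan, Y. and Vershynin, R. (2017). A simple tool for bounding the deviation of random matrices on geometric sets. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Mathematics 2169, Springer.

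\bibitem[Ndaoud and Tsybakov(2020)]{NT} Ndaoud, M. and Tsybakov, A. B. (2020). Optimal variable selection and adaptive noisy compressed sensing. \emph{IEEE Transactions on Information Theory}, 66, 2517--2532.

\bibitem[Pilliat et al.(2023)]{PCV} Pilliat, E., Carpentier, A. and Verzelen, N. (2023). Optimal multiple change-point detection for high-dimensional data. \emph{Electronic Journal of Statistics}, 17. arXiv:2011.07818.

\bibitem[Rinaldo et al.(2021)]{Rin} Rinaldo, A., Wang, D., Wen, Q., Willett, R. and Yu, Y. (2021). Localizing changes in high-dimensional regression models. \emph{AISTATS}. arXiv:2010.10410.

\bibitem[Safikhani and Shojaie(2022)]{SS} Safikhani, A. and Shojaie, A. (2022). Joint structural break detection and parameter estimation in high-dimensional nonstationary VAR models. \emph{Journal of the American Statistical Association}, 117, 251--264.

\bibitem[Tibshirani(1996)]{Tib} Tibshirani, R. (1996). Regression shrinkage and selection via the LASSO. \emph{Journal of the Royal Statistical Society B}, 58, 267--288.

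\bibitem[Wang and Shao(2020)]{WS} Wang, R. and Shao, X. (2020). Dating the break in high-dimensional data. arXiv:2002.04115.

\bibitem[Xu et al.(2024)]{Xu} Xu, H., Wang, D., Zhao, Z. and Yu, Y. (2024). Change-point inference in high-dimensional regression models under temporal dependence. \emph{The Annals of Statistics}, 52. arXiv:2207.12453.

\bibitem[Zhang(2013)]{Zha} Zhang, T. (2013). Multi-stage convex relaxation for feature selection. \emph{Bernoulli}, 19, 2277--2293.

\bibitem[Zou(2006)]{Zou} Zou, H. (2006). The adaptive Lasso and its oracle properties. \emph{Journal of the American Statistical Association}, 101, 1418--1429.

\end{thebibliography}
\end{document}
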